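# Limits of IMSE-Optimal Designs for Smooth Random Fields Observed with Noise, via Equilibrium Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Designs that minimize the integrated mean-squared error (IMSE) of a Gaussian random field are often expected to be space-filling, and computed ones are typically sparse. We examine both properties for $n\to\infty$ observations with independent noise of fixed variance. The field is stationary, and its log spectral density is regularly varying with positive index and has a limiting slope, possibly zero or infinite. This class contains the squared-exponential and rational quadratic kernels, but not the Matérn kernels. In every dimension, for regions that include convex bodies and Lipschitz domains, we find the exact first-order asymptotics of the minimal IMSE and the limit of the optimal designs. When the error is integrated uniformly, optimal designs are asymptotically uniform if and only if the covariance is not analytic. For analytic covariances, the limit is governed by a complex Monge–Ampère measure. For the squared-exponential kernel on a $d$-dimensional cube, it is a product of Beta$(3/4,3/4)$ laws, and asymptotically uniform designs have limiting efficiency at most $0.914^d$. On an interval, and for analytic covariances, we also prove that the number of support points of an optimal approximate design is asymptotic to the effective dimension of the field.

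## 1 Introduction

Predicting an unknown function from noisy evaluations is a basic task in statistics and machine learning. When the function is modelled as a Gaussian random field, the standard criterion for placing the observations is the IMSE (Sacks et al., 1989). It is costly to optimize, and a space-filling design is commonly used instead; see Pronzato and Müller (2012).

Approximate design theory makes the problem convex, since it becomes a Bayesian $L$-optimal design problem (Gauthier and Pronzato, 2017). Sagnol and Pronzato (2023) exploit the sparsity of its solutions through screening rules derived from a quadratic group lasso. In their random-field example, the computed support is well spread, and its size is comparable to the number of eigenfunctions retained in the model. This raises two questions: where does an optimal design put its observations, and on how many distinct points? Numerical work suggests that it can pay to move points towards the boundary (Dette and Pepelyshev, 2010) and to replicate them (Binois et al., 2019).

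Asymptotic design theory for random processes, initiated by Sacks and Ylvisaker (1966), deals mainly with finite smoothness; see Ritter (2000). For the smooth fields considered here, the closest results are of three kinds.

The first concerns polynomial regression of high degree. On $[-1,1]$, the design density proportional to $q^{1/2}(1-x^2)^{-1/4}$, for a variance integrated against $q$, already appears in Studden (1977). In several variables, $D$-optimal designs converge to the equilibrium measure of the region (Bloom et al., 2010). This rests on the work of Berman, Boucksom and Witt Nyström (2011), which is also our main tool.

The second concerns eigenvalues. Widom (1964) found three regimes for stationary kernels on an interval, and they are the three regimes of this paper. The related widths of spaces of holomorphic functions of several variables were determined by Nivoche (2004) and Bandtlow and Nivoche (2022). These results count degrees of freedom, whereas a design problem requires their spatial distribution.

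The third concerns the posterior variance under a fixed design density. Pauwels et al. (2018) obtained its asymptotics for kernels of Matérn type, under assumptions that exclude the squared-exponential kernel.

Our contribution is the asymptotic solution of the design problem, in every dimension, for the stationary fields of Assumption 2.1 observed with noise of fixed variance $\sigma^2$. If the error is integrated against a continuous positive density $q$, then
$$\min \mathrm{IMSE}\ \sim\ \frac{\sigma^2k^d}{n}\Big(\int\sqrt{q\rho}\,dx\Big)^2,$$
and optimal designs converge to the density proportional to $\sqrt{q\rho}$. Here $k$ is an explicit, slowly growing function of $n$. The function $\rho$ is constant if the covariance is not analytic, and is an unbounded equilibrium density otherwise. For analytic fields on an interval we also obtain the asymptotic number and distribution of the support points. To our knowledge, these results are new even for the squared-exponential kernel.

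Section 2 introduces the design problem. Section 3 compares the random field with weighted polynomial models. It leads to the main result, Theorem 3.7, with corollaries on space-filling designs and on multivariate polynomial regression. Section 4 studies the support, and Section 5 gives explicit examples.

## 2 Background on optimal designs and notation

A *region* is a compact set $\mathcal X\subset\mathbb R^d$ that is a union of congruent copies of one convex body with nonempty interior. Convex bodies and closures of bounded Lipschitz domains are regions. So is the closed $\varepsilon$-neighbourhood $\mathcal X^\varepsilon$ of a region. A region is the closure of its interior, and its boundary is Lebesgue-null by the density theorem. We fix a region $\mathcal X$ and a probability measure $\mu=q\,dx$ on it, with $q$ continuous and positive.

Let $Z$ be a centered Gaussian field on $\mathbb R^d$ with covariance $\gamma(x,x')=\int e^{i\xi\cdot(x-x')}S(\xi)\,d\xi$.

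**Assumption 2.1.** The density $S$ is even, integrable, and bounded away from zero on bounded sets. For some norm $\|\cdot\|$,
$$-\tfrac12\log S(\xi)\sim\psi(\|\xi\|)\qquad(\xi\to\infty).$$
Here $\psi$ is continuous and increasing, $\psi(rt)/\psi(t)\to r^\alpha$ for some $\alpha\in(0,\infty)$ and all $r>0$, and $\psi(t)/t\to\tau\in[0,\infty]$.

This assumption holds throughout. If $0<\tau<\infty$, we rescale the norm and take $\psi(t)=t$, so that $\tau\in\{0,1,\infty\}$. The covariance is analytic exactly when $S$ has an exponential moment, that is, when $\tau>0$. We write $\Xi$ for the unit ball of $\|\cdot\|$, $\|\cdot\|_*$ for the dual norm, and $|\cdot|$ for the Euclidean norm.

The complex reproducing kernel Hilbert space $\mathcal H$ of $\gamma$ consists of the functions
$$f(x)=\int e^{i\xi\cdot x}F(\xi)\,d\xi,\qquad \|f\|_{\mathcal H}^2=\int|F|^2/S<\infty .$$
Put $a_x=\gamma(\cdot,x)$. For a finite measure $w$ and $\lambda>0$, define
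$$T_w=\int a_x\otimes a_x\,dw(x),\qquad M(w)=T_w+\lambda I,\qquad K_w(x)=\langle M^{-1}(w)a_x,a_x\rangle .$$
A *design* is a probability measure on $\mathcal X$. An optimal design minimizes
$$\phi_\lambda(w)=\operatorname{trace}[T_\mu M^{-1}(w)]=\int K_w\,d\mu .$$
The minimum $\phi_\lambda^*$ is attained, by weak compactness.

Suppose that $Z$ is observed at $x_1,\dots,x_n$, with repetitions allowed and independent $\mathcal N(0,\sigma^2)$ errors. The empirical measure $w$ of these points is an *exact* design. With $\lambda=\sigma^2/n$, the posterior variance is $\lambda K_w$ and the IMSE is $\lambda\phi_\lambda(w)$.

We use two variational formulas:
$$K_w(x)=\max\Big\{|f(x)|^2:\int|f|^2dw+\lambda\|f\|_{\mathcal H}^2\le1\Big\}=\max_{f\in\mathcal H}\Big\{2\operatorname{Re}f(x)-\int|f|^2dw-\lambda\|f\|_{\mathcal H}^2\Big\}.\tag{2.1}$$
Thus $K_w$ is nonincreasing in $w$ and jointly convex in $(w,\lambda)$. Translations preserve the norm of $\mathcal H$. Applying the second formula to $f(\cdot+t)$ at the point $x-t$, and averaging over $t$, gives for every probability density $\eta$
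$$K_{w*\eta}\le K_w*\eta .\tag{2.2}$$

Let $P$ be the orthogonal projection onto a subspace of codimension at most $s$. Since $T_wM^{-1}(w)$ is bounded above by both $I$ and $T_w/\lambda$,
$$\int K_w\,dw=\operatorname{trace}[T_wM^{-1}(w)]\le s+\lambda^{-1}\int\|Pa_x\|_{\mathcal H}^2\,dw(x).\tag{2.3}$$
The *effective dimension* is $m_\lambda=\int K_\mu\,d\mu$.

Unless stated otherwise, limits are taken as $\lambda\to0$, and constants $C$ do not depend on $\lambda$. Define
$$L=\tfrac12\log(1/\lambda),\qquad \psi(b)=L,\qquad k=\begin{cases}b,&\tau\in\{0,1\},\\ L/\log(L/b),&\tau=\infty.\end{cases}$$
Then $k\to\infty$ and $\log k=O(\log L)$. Replacing $L$ by an asymptotically equivalent quantity changes $k$ by a factor $1+o(1)$. For $\tau=0$ we have $b/L\to\infty$, and for $\tau=1$ we have $k=b=L$. For $\tau=\infty$,
$$b/k\to0,\qquad k/L\to0,\qquad k\log(k/b)\sim L.\tag{2.4}$$

For fixed $r>0$ we have $\psi(rb)\sim r^\alpha L$, and $\psi(t)\ge t^{\alpha/2}$ for large $t$. Therefore
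$$\sup_{rb\,\Xi}1/S\le e^{2(r^\alpha+o(1))L},\qquad\int_{\|\xi\|>rb}S\le e^{-2(r^\alpha-o(1))L}.\tag{2.5}$$
Let $\mathcal H_\lambda=\{f:\|f\|_{\mathcal H}\le e^L\}$, and let $f_r$ be obtained from $f$ by restricting $F$ to $rb\,\Xi$. By Cauchy–Schwarz, uniformly over $f\in\mathcal H_\lambda$,
$$\int|F|\le Ce^L,\qquad|f-f_r|\le e^{-(r^\alpha-1-o(1))L}\ \text{ on }\mathbb R^d .\tag{2.6}$$
When $\tau=\infty$, the last bound also holds on compact subsets of $\mathbb C^d$, because $|\xi|=o(\psi(\|\xi\|))$.

The integrality requirement on exact designs is asymptotically harmless.

**Lemma 2.2.** *Let $\lambda=\sigma^2/n$ with $\sigma>0$ fixed. For every design $w$ there is an exact $n$-point design $w_n$ with $\phi_\lambda(w_n)\le(1+O(n^{-1/2}))\phi_\lambda(w)$, uniformly in $w$.*

*Proof.* Partition $\mathcal X$ by a grid of side $n^{-1/(2d)}$, which gives $O(\sqrt n)$ cells. On each cell, Carathéodory's theorem replaces $w$ by $O(1)$ atoms with the same moments of degree less than $4d$. Call the result $\tilde w$. It has $s=O(\sqrt n)$ atoms.

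The derivatives of order $4d$ of $|f|^2$ are bounded by $C\|f\|_{\mathcal H}^2$. Taylor's formula therefore gives $\|T_w-T_{\tilde w}\|=O(n^{-2})=O(\lambda/n)$. Allocate $\lceil(n-s)\tilde w_i\rceil$ observations to the $i$th atom, and any remaining ones arbitrarily. Then $M(w_n)\succeq(1-O(n^{-1/2}))M(w)$. ∎

## 3 Optimal design and (pluri)potential theory

### 3.1 Extremal functions and equilibrium measures

We refer to Klimek (1991) for plurisubharmonic (psh) functions. Write $\mathrm{MA}(v)=(\frac i\pi\partial\bar\partial v)^d$, which is $\Delta v/2\pi$ when $d=1$. This measure is defined for locally bounded psh functions, and is weakly continuous under locally uniform convergence (Bedford and Taylor, 1982).

For a compact set $E\subset\mathbb C^d$ and a continuous function $Q$ on $E$, let
$$V_{E,Q}(z)=\sup\{v(z):\ v\text{ psh on }\mathbb C^d,\ v\le\log(1+|\cdot|)+O(1),\ v\le Q\text{ on }E\}.$$
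We write $V_E$ when $Q=0$, and $V^*$ for the upper semicontinuous regularization. By Siciak (1981),
$$V_{E,Q}(z)=\lim_{j\to\infty}\tfrac1j\log\max\{|p(z)|:\ \deg p\le j,\ |p|\le e^{jQ}\text{ on }E\}.\tag{3.1}$$

We only need sets $E$ that are finite disjoint unions of translates of regions by imaginary vectors. They carry a measure $\omega$ with a continuous positive density on each piece. On a convex body $G\subset\mathbb R^d$, a polynomial of degree at most $j$, with $j\ge1$, satisfies Nikolskii's inequality
$$\max_G|p|^2\le C_d\,j^{2d}\operatorname{vol}(G)^{-1}\int_G|p|^2 ;$$
see Ditzian and Prymak (2016). Applying it on small convex bodies, where $Q$ is almost constant, gives the Bernstein–Markov property
$$\max_E|p|^2e^{-2jQ}\le e^{o(j)}\int|p|^2e^{-2jQ}d\omega .\tag{3.2}$$
This is the hypothesis of the following result.

**Theorem 3.1** (Berman, Boucksom and Witt Nyström, 2011, Theorem B). *For $E,Q,\omega$ as above, let*
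$$B_j(z)=\max\Big\{|p(z)|^2e^{-2jQ(z)}:\ \deg p\le j,\ \int|p|^2e^{-2jQ}d\omega\le1\Big\}.$$
*Then $d!\,j^{-d}B_j\,\omega$ converges weakly to $\mathrm{MA}(V_{E,Q}^*)$, a probability measure carried by $E$.*

For a region, $V_{\mathcal X}$ is continuous, as one sees by comparison with its convex pieces. It vanishes exactly on $\mathcal X$, because real compact sets are polynomially convex. Every polynomial of degree at most $j$ satisfies
$$|p(z)|\le e^{jV_{\mathcal X}(z)}\max_{\mathcal X}|p|\le\big(C(1+|z|)\big)^j\max_{\mathcal X}|p| .\tag{3.3}$$

For $\tau>0$ we define a domain $\Omega$, to which all $f\in\mathcal H$ extend holomorphically, and a function $u=u_{\mathcal X}$ on it.

- If $\tau=\infty$, then $\Omega=\mathbb C^d$ and $u=V_{\mathcal X}$.
- If $\tau=1$, let $\Omega_t=\{x+iy:\|y\|_*<t\}$ and
$$u^{(t)}=\sup\{v:\ v\text{ psh on }\Omega_t,\ v\le1,\ v\le0\text{ on }\mathcal X\}.$$
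Then $\Omega=\Omega_1$ and $u=u^{(1)}$.

The measure that governs the design problem is
$$\nu_{\mathcal X}=\begin{cases}(2\pi)^{-d}\operatorname{vol}(\Xi)\,dx\ \text{ on }\mathcal X,&\tau=0,\\ \mathrm{MA}(u_{\mathcal X})/d!,&\tau>0.\end{cases}\tag{3.4}$$
We denote by $\rho=\rho_{\mathcal X}$ the density of its absolutely continuous part.

**Lemma 3.2.** *(i) For $\tau>0$, $u$ is psh and tends to $0$ at $\mathcal X$, and $\nu_{\mathcal X}$ is carried by $\mathcal X$.*

*(ii) For every $\tau$, $\nu_{\mathcal X^\varepsilon}\to\nu_{\mathcal X}$ weakly as $\varepsilon\to0$.*

*(iii) For $\tau=1$ and $t<t'$, we have $u^{(t)}\le(t'/t)\,u^{(t')}$ on $\Omega_t$.*

*Proof.* (i) Only $\tau=1$ needs an argument. Take a bounded open set $U\supset\mathcal X$ with closure in $\Omega$, and $0<c<\min_{\partial U}V_{\mathcal X}$. If $v$ competes for $u$, the function equal to $\max(cv,V_{\mathcal X})$ on $U$ and to $V_{\mathcal X}$ elsewhere competes for $V_{\mathcal X}$. Hence $u\le V_{\mathcal X}/c$ on $U$. It follows that $u^*$ is itself a competitor, so $u=u^*$. An extremal function is maximal off $\mathcal X$, so $\mathrm{MA}(u)$ vanishes there. The same argument applies to each $u^{(t)}$.

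(ii) This is clear for $\tau=0$. For $\tau>0$, we have $u_{\mathcal X}-\sup_{\mathcal X^\varepsilon}u_{\mathcal X}\le u_{\mathcal X^\varepsilon}\le u_{\mathcal X}$, so the extremal functions converge uniformly.

(iii) Let $v$ compete for $u^{(t)}$, and let $0<t''<t$. The function equal to $\max(t''v,\|y\|_*)/t'$ on $\Omega_t$ and to $\|y\|_*/t'$ elsewhere competes for $u^{(t')}$. Let $t''\to t$. ∎

### 3.2 Comparison with polynomial models

An entire field behaves like polynomial regression of degree $k$.

**Lemma 3.3.** *Let $\tau=\infty$, $\varepsilon\in(0,1)$, and let $G\subset\mathbb C^d$ be compact. The following hold uniformly as $\lambda\to0$.*

*(i) Every $f\in\mathcal H_\lambda$ is within $e^{-k}$, on $G$, of a polynomial of degree at most $(1+\varepsilon)k$.*

*(ii) If $\deg p\le(1-\varepsilon)k$ and $\max_{\mathcal X}|p|\le e^k$, there is $f\in\mathcal H$ with $\lambda\|f\|_{\mathcal H}^2=o(1)$ and $f=(1+o(1))p+o(1)$ on $G\cap\mathbb R^d$.*

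*Proof.* (i) Take the Taylor polynomial of $f_2$ of degree $j=\lfloor(1+\varepsilon)k\rfloor$. By (2.4) and (2.6), its error on $G$ is at most
$$Ce^L\sum_{l>j}(Cb)^l/l!\le e^{-(\varepsilon-o(1))L}.$$
Add the bound (2.6) on $f-f_2$, and recall that $k=o(L)$.

(ii) Let $\beta=\theta b/k$, where $\theta>0$ is a small constant, and put
$$h(t)=p\big(\beta^{-1}\arcsin\beta t_1,\dots,\beta^{-1}\arcsin\beta t_d\big).$$
By (3.3) and (2.4), $|h|\le A=e^{(1-\varepsilon+o(1))L}$ on the polydisc of radius $1/(2\beta)$. The homogeneous part of $h$ of degree $l$ is thus bounded by $A(2\beta|t|_\infty)^l$.

Let $\tilde h$ be the Taylor polynomial of $h$ of degree $\lfloor k\rfloor$. On bounded sets, $|h-\tilde h|\le 2A(C\beta)^{k}=o(1)$. For $|t|_\infty\le1/\beta$, we have $|\tilde h|\le2^{k+1}A$.

Fix a Schwartz function $\chi$ with compactly supported Fourier transform and $\chi(0)=1$. Set
$$f(x)=\tilde h\big(\beta^{-1}\sin\beta x_1,\dots,\beta^{-1}\sin\beta x_d\big)\,\chi(x/k).$$
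This has the required form on bounded subsets of $\mathbb R^d$, and $\|f\|_{L^2(\mathbb R^d)}\le e^{(1-\varepsilon+o(1))L}$. Its frequencies lie in $C\theta b\,\Xi$, with $C$ depending only on the norm. If $\theta$ is small, (2.5) gives $1/S\le e^{\varepsilon L}$ there. Hence $\lambda\|f\|_{\mathcal H}^2\le e^{-(\varepsilon-o(1))L}$. ∎

For $\tau=1$, we imitate the prior by fictitious observations of a polynomial at complex points near $\partial\Omega$.

Let $\varepsilon\in(0,1/8)$. An *$\varepsilon$-frame* consists of the following data:

- a finite set $Y\subset\{1/2\le\|y\|_*\le1+\varepsilon\}$ whose convex hull contains $\{\|y\|_*\le1-\varepsilon\}$;
- numbers $\kappa\in[1-\varepsilon,1+\varepsilon]$ and $\delta\in(0,\varepsilon]$;
- a number $J\ge1$, sufficiently large in terms of $\varepsilon$ and $\delta$;
- a number $R\ge1$ such that $J\log(2t)\le\delta(t^2-1)$ for $t\ge R$.

With a frame we associate
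$$E=\mathcal X\cup\{x+iy:|x|\le R,\ y\in Y\},\qquad Q=\begin{cases}0&\text{on }\mathcal X,\\ \kappa+\delta|x|^2&\text{on }E\setminus\mathcal X,\end{cases}\qquad W=J\,V_{E,Q/J}.$$
The competitors for $W$ are the psh functions with $v\le J\log(1+|\cdot|)+O(1)$ and $v\le Q$ on $E$. Fix a bounded open set $U$ with $\mathcal X\subset U\subset\Omega_{1/2}$.

**Lemma 3.4.** *(i) Every competitor for $W$ satisfies $v(x+iy)\le\kappa+\delta|x|^2$ for all $x\in\mathbb R^d$ and $y\in Y$.*

*(ii) We have $W\ge(1-5\varepsilon)u$ on $\Omega$ and $W\le u+C\varepsilon$ on $U$, with $C$ independent of the frame and of $\varepsilon$.*

*Proof.* (i) We have $v(x+iy)\le\kappa+\delta$ for $|x|\le1$. Restrict $v$ to a complex line through $iy$ with real direction, and compare it with the Green function of $[-1,1]$. This gives $v(x+iy)\le\kappa+\delta+J\log(2|x|)$ for $|x|\ge1$. The choice of $R$ then covers $|x|\ge R$.

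(ii) Let $v$ be a competitor and put $\tilde v=v-\delta(|x|^2-|y|^2)$. This function is psh, and is bounded above when $y$ is bounded. By the three-lines theorem, $y\mapsto\sup_x\tilde v(x+iy)$ is convex. By (i), $\tilde v\le1+C\varepsilon$ on $\Omega_{1-\varepsilon}$. Also $\tilde v\le0$ on $\mathcal X$. Hence $\tilde v\le(1+C\varepsilon)u^{(1-\varepsilon)}$, and Lemma 3.2(iii) gives the upper bound.

For the lower bound, consider the psh function
$$\Lambda(z)=\varepsilon^{-1}\Big(N\max_{\xi\in\Xi}\log|1-i\xi\cdot z/N|-1-\varepsilon\Big).$$
It satisfies
$$N\log(1+\|y\|_*/N)\ \le\ \varepsilon\Lambda(z)+1+\varepsilon\ \le\ \|y\|_*+C|z|^2/N .$$
If $N$ is large in terms of $\varepsilon$ and $\delta$, it follows that

- $\Lambda\ge1$ when $\|y\|_*\ge1+3\varepsilon$;
- $\Lambda\le1-\varepsilon+\delta|x|^2$ when $\|y\|_*\le1+\varepsilon$;
- $\Lambda\le0$ on $\mathcal X$.

Let $v=\max\big((1-\varepsilon)u^{(1+4\varepsilon)},\Lambda\big)$ on $\Omega_{1+4\varepsilon}$, and $v=\Lambda$ elsewhere. Then $v$ is psh, and it competes for $W$ as soon as $J\ge N/\varepsilon$. Lemma 3.2(iii) gives $W\ge\frac{1-\varepsilon}{1+4\varepsilon}u$ on $\Omega$. ∎

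**Lemma 3.5.** *Let $\tau=1$ and $\varepsilon\in(0,1/8)$. For a given frame write $j=\lceil Jk\rceil$.*

*(i) There is an $\varepsilon$-frame with the following property. Every $f\in\mathcal H_\lambda$ is within $e^{-(1-o(1))k}$, on $\mathcal X$, of a polynomial $p$ of degree at most $j$ such that $|p|e^{-jQ/J}=o(1)$ on $E\setminus\mathcal X$.*

*(ii) Given a compact set $G\subset\mathbb R^d$, there is an $\varepsilon$-frame with the following property. If $\deg p\le j$ and $|p|\le e^{jQ/J+o(k)}$ on $E$, there is $f\in\mathcal H$ with $\lambda\|f\|_{\mathcal H}^2=o(1)$ and $f=(1+o(1))p$ on $G$.*

*Proof.* (i) Choose $Y\subset\{\|y\|_*<1\}$, $\kappa=1+\varepsilon$ and $\delta=\varepsilon$. For $y\in Y$, the function $S(\xi)e^{-2\xi\cdot y}$ is integrable, so $|f_2(x+iy)|\le Ce^k$. The Taylor polynomial $p$ of $f_2$ of degree $j$ satisfies
$$|p-f_2|(z)\le Ce^k\sum_{l>j}\frac{(C_0k|z|)^l}{l!}\le C\exp\big(k(1-J+eC_0|z|)\big),$$
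where $C_0$ depends only on the norm. For $J$ large, this is at most $Ce^{-k}$ on $\mathcal X$, and at most $Ce^{\delta k|x|^2}$ on $\Omega$. Thus $|p|e^{-jQ/J}\le Ce^{-\varepsilon k}$ on $E\setminus\mathcal X$. The bound (2.6) on $f-f_2$ completes the proof.

(ii) Choose $\kappa=1-\varepsilon$, and $Y$ with convex hull containing $\{\|y\|_*\le1+\varepsilon/2\}$. Let $r>\max_G|x|$ and $t=4\delta k$. Define the entire function
$$\chi(z)=(t/\pi)^{d/2}\int_{|s|\le r}e^{-t(z-s)\cdot(z-s)}\,ds .$$
It tends to $1$ uniformly on $G$, and
$$|\chi(x+iy)|\le Ct^{d/2}\exp\big(t(|y|^2+r^2-|x|^2/2)\big).$$

Set $f=p\chi$. Apply Lemma 3.4(i) to $(J/j)\log|p|-o(1)$. For $y\in Y$, this gives
$$|f(x+iy)|\le\exp\big(k(1-\varepsilon+C_1\delta+o(1))-\delta(k-1)|x|^2\big),$$
where $C_1$ depends only on $r$ and the norm. Choose $\delta\le\varepsilon$ with $C_1\delta\le\varepsilon/2$. Plancherel's identity yields
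$$\int|F|^2e^{-2\xi\cdot y}d\xi\le e^{(2-\varepsilon+o(1))k}\qquad(y\in Y).$$
By the choice of $Y$, we have $1/S(\xi)\le Ce^{(2+\varepsilon)\|\xi\|}\le C\sum_{y\in Y}e^{-2\xi\cdot y}$. Since $\lambda=e^{-2k}$, we obtain $\lambda\|f\|_{\mathcal H}^2=o(1)$. ∎

### 3.3 The limit of the variance function

For a function $g$ on $\mathcal X$, we write $K_g$ for the function $K_w$ of the measure $w=g\,dx$.

**Theorem 3.6.** *Under Assumption 2.1, for every region $\mathcal X$ and every continuous positive $g$ on $\mathcal X$,*
$$k^{-d}K_g\,g\,dx\ \longrightarrow\ \nu_{\mathcal X}\quad\text{weakly on }\mathcal X.$$
*In particular, $m_\lambda\sim\nu_{\mathcal X}(\mathcal X)k^d$. The density $\rho$ is bounded below by a positive constant almost everywhere on $\mathcal X$. It is essentially unbounded if $\tau>0$.*

*Proof.* **(i) The case $\tau=0$.** Fix $x\in\mathcal X$ and $r<1$, and put $v=\operatorname{vol}(rb\,\Xi)$. The function $f(s)=\int_{rb\Xi}e^{i\xi\cdot(s-x)}d\xi$ has $f(x)=v$, and $|f|^2/((2\pi)^dv)$ is an approximate identity at $x$. By (2.5), $\lambda\|f\|_{\mathcal H}^2=o(v)$. Use $f$ in (2.1) and let $r\to1$. This gives
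$$\liminf k^{-d}K_g(x)g(x)\ge(2\pi)^{-d}\operatorname{vol}(\Xi).\tag{3.5}$$

It remains to bound the total mass. Cover $\mathcal X$ by finitely many closed axis-parallel cubes $G$. Take each in the interior of a cube $G'$, with $\sum\operatorname{vol}(G')\le\operatorname{vol}(\mathcal X)+\varepsilon$. Choose $\delta$ with $G+[-2\delta,2\delta]^d\subset G'$ for all of them.

We use a classical cutoff of Ehrenpreis. Let $\chi$ be the convolution of the indicator of $G+[-\delta,\delta]^d$ with $j$ copies of the uniform density on $[-\delta/j,\delta/j]^d$. It equals $1$ on $G$, it is supported in $G'$, and
$$|\hat\chi(\zeta)|\le C\big(j/(\delta|\zeta|_\infty)\big)^j.$$
Take $j=\lfloor\theta b\rfloor$, with $\theta>0$ so small that $\delta|\zeta|_\infty\ge ej$ whenever $\|\zeta\|\ge\varepsilon b$.

Expand $\chi f_{1+\varepsilon}$ in a Fourier series on $G'$. For $f\in\mathcal H_\lambda$, the coefficients at frequencies $\|\zeta\|>(1+2\varepsilon)b$ have total modulus at most $Ce^Lj^de^{-j}$. This tends to $0$, because $b/L\to\infty$.

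Let $\mathcal H^0$ be the subspace on which all the other coefficients vanish, for all the cubes. Its codimension is at most
$$(1+o(1))\,(2\pi)^{-d}(\operatorname{vol}(\mathcal X)+\varepsilon)\operatorname{vol}(\Xi)\,(1+2\varepsilon)^db^d .$$
By (2.6), $|f|\le1$ on $\mathcal X$ for $f\in\mathcal H^0\cap\mathcal H_\lambda$ and small $\lambda$. The last term of (2.3) is therefore at most $\int g$. Letting $\varepsilon\to0$, we get
$$\limsup k^{-d}\int K_g\,g\,dx\le\nu_{\mathcal X}(\mathcal X).$$
Together with (3.5), this gives convergence in $L^1$.

**(ii) The case $\tau=\infty$.** Let $B_j$ be as in Theorem 3.1, with $E=\mathcal X$, $Q=0$ and $\omega=g\,dx$. Constant polynomials show that $B_j$ is bounded below. Lemma 3.3, (2.1) and (3.2) then give, uniformly on $\mathcal X$,
$$(1-o(1))B_{\lfloor(1-\varepsilon)k\rfloor}\le K_g\le(1+o(1))B_{\lfloor(1+\varepsilon)k\rfloor}.$$
Apply Theorem 3.1 and let $\varepsilon\to0$.

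**(iii) The case $\tau=1$.** For a frame, let $\omega$ be $g\,dx$ on $\mathcal X$ and $dx$ on the other pieces of $E$. Consider the function $B_j$ of Theorem 3.1 with weight $Q/J$ and $j=\lceil Jk\rceil$. Denote it by $B^+$ for the frame of Lemma 3.5(i), and by $B^-$ for that of Lemma 3.5(ii) with $G=\mathcal X$. Let $W_+$ and $W_-$ be the corresponding extremal functions. As before, uniformly on $\mathcal X$,
$$(1-o(1))B^-\le K_g\le(1+o(1))B^+ .\tag{3.6}$$

The set $\mathcal X=E\cap U$ is open and closed in $E$. Theorem 3.1 therefore shows that $k^{-d}B^\pm g\,dx$ converges on $\mathcal X$ to the restriction of $\mathrm{MA}(W_\pm^*)/d!$ to $U$. By Lemma 3.4(ii), $W_\pm^*\to u$ uniformly on $U$ as $\varepsilon\to0$. Both limits thus tend to $\nu_{\mathcal X}$.

**(iv) Bounds on $\rho$.** These are clear for $\tau=0$. Let $\Pi$ be the smallest axis-parallel box containing $\mathcal X$. For $Q=0$ and Lebesgue measure, $B_j$ decreases when the set grows. Hence $\mathrm{MA}(V_{\mathcal X})\ge\mathrm{MA}(V_\Pi)$ on the interior of $\mathcal X$. The latter measure is a product of arcsine laws. Its density is bounded below, and it tends to infinity at the points where $\mathcal X$ touches $\partial\Pi$. This settles $\tau=\infty$.

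For $\tau=1$, fix one frame defining $B^-$. If $\theta>0$ is small, (3.3) shows that a polynomial of degree at most $\theta k$, normalized in $L^2(g\,dx)$, is bounded by $e^{k/2}$ on $E$. The set $E\setminus\mathcal X$ then contributes $o(1)$ to its weighted norm. By (3.6) and Theorem 3.1, $\nu_{\mathcal X}\ge\theta^d\,\mathrm{MA}(V_{\mathcal X})/d!$. ∎

### 3.4 Asymptotically optimal designs

Theorem 3.6 concerns a fixed density, whereas optimal designs depend on $\lambda$ and may be discrete. Inequality (2.2) bridges this gap.

**Theorem 3.7.** *Let Assumption 2.1 hold, let $\mathcal X$ be a region, and let $q$ be continuous and positive. Put $I=\int_{\mathcal X}\sqrt{q\rho}\,dx$.*

*(i) Suppose that designs $w_\lambda$ converge weakly to $w$ along a sequence $\lambda\to0$. Let $w'$ be the density of the absolutely continuous part of $w$. Then*
$$\liminf k^{-d}\phi_\lambda(w_\lambda)\ge\int_{\mathcal X}\frac{q\rho}{w'}\,dx .$$

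*(ii) The optimal value satisfies $\phi_\lambda^*\sim I^2k^d$.*

*(iii) If $\phi_\lambda(w_\lambda)\sim\phi_\lambda^*$, then $w_\lambda$ converges weakly to $I^{-1}\sqrt{q\rho}\,dx$.*

*(iv) For fixed $\sigma>0$, the minimal IMSE over exact $n$-point designs is asymptotic to $\sigma^2I^2k^d/n$. Optimal exact designs converge to the limit in (iii).*

*Proof.* (i) Let $q_0$ be continuous, with compact support in the interior of $\mathcal X$ and $0\le q_0<q$ on $\mathcal X$. Let $\eta$ be a continuous even probability density supported in the Euclidean unit ball, and put $\eta_\varepsilon=\varepsilon^{-d}\eta(\cdot/\varepsilon)$. For small $\varepsilon$, we have $q_0*\eta_\varepsilon\le q\mathbf 1_{\mathcal X}$. By (2.2),
$$\phi_\lambda(w_\lambda)\ge\int(K_{w_\lambda}*\eta_\varepsilon)\,q_0\,dx\ge\int K_{w_\lambda*\eta_\varepsilon}\,q_0\,dx .$$
The densities $w_\lambda*\eta_\varepsilon$ are supported in $\mathcal X^\varepsilon$ and converge uniformly to $w*\eta_\varepsilon$. They are eventually bounded by $g_\varepsilon=w*\eta_\varepsilon+\varepsilon$. Monotonicity and Theorem 3.6, applied on $\mathcal X^\varepsilon$, give
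$$\liminf k^{-d}\phi_\lambda(w_\lambda)\ge\int\frac{q_0}{g_\varepsilon}\,d\nu_{\mathcal X^\varepsilon}\ge\int\frac{q_0\,\rho_{\mathcal X^\varepsilon}}{g_\varepsilon}\,dx .\tag{3.7}$$

Now let $\varepsilon\to0$. By Lebesgue's differentiation theorem, $g_\varepsilon\to w'$ almost everywhere. Monotonicity and Theorem 3.6 with $g=1$ give $\nu_{\mathcal X^\varepsilon}\le\nu_{\mathcal X}$ on the interior of $\mathcal X$. The weak convergence in Lemma 3.2(ii) is therefore convergence in total variation on compact subsets of the interior. Along a subsequence, $\rho_{\mathcal X^\varepsilon}\to\rho>0$ almost everywhere on $\mathcal X$. Apply Fatou's lemma in (3.7), and let $q_0$ increase to $q$.

(ii) By Cauchy–Schwarz,
$$I^2\le\int\frac{q\rho}{w'}\,dx\int w'\,dx\le\int\frac{q\rho}{w'}\,dx\tag{3.8}$$
whenever the right-hand side is finite. Compactness and (i) give $\liminf k^{-d}\phi_\lambda^*\ge I^2$.

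Conversely, apply Theorem 3.6 to the design with density $g/\int g$. For every continuous positive $g$,
$$\limsup k^{-d}\phi_\lambda^*\le\int g\,dx\int\frac qg\,d\nu_{\mathcal X}.$$
By approximation in $L^1(dx+\nu_{\mathcal X})$, this extends to Borel functions with values in $[1/N,N]$. Take $g=\sqrt{q\rho}$ truncated to this interval, and set $g=N$ on a Lebesgue-null set carrying the singular part of $\nu_{\mathcal X}$. The right-hand side tends to $I^2$ as $N\to\infty$.

(iii) By (i) and (ii), every limit point gives equality throughout (3.8). This forces $\int w'=1$ and $w'\propto\sqrt{q\rho}$.

(iv) Combine (ii) and (iii) with Lemma 2.2. ∎

The *efficiency* of a design is $\phi_\lambda^*/\phi_\lambda(w)$. A sequence of designs is *asymptotically uniform* if it converges weakly to normalized Lebesgue measure on $\mathcal X$. Regular grids and low-discrepancy sequences have this property.

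**Corollary 3.8.** *Let Assumption 2.1 hold, and let $\mu$ be uniform on a region $\mathcal X$.*

*If the covariance is not analytic, optimal designs are asymptotically uniform, and the efficiency of the uniform measure tends to $1$.*

*If the covariance is analytic, every asymptotically uniform sequence of designs satisfies*
$$\limsup\frac{\phi_\lambda^*}{\phi_\lambda(w_\lambda)}\le\frac{\big(\int\sqrt\rho\,dx\big)^2}{\operatorname{vol}(\mathcal X)\int\rho\,dx}<1 .$$

*Proof.* For $\tau=0$, $\nu_{\mathcal X}$ is a multiple of Lebesgue measure, and Theorems 3.6 and 3.7 apply. For $\tau>0$, the bound follows from Theorem 3.7(i) and (ii). It is less than $1$ because $\rho$ is unbounded, hence not constant. ∎

**Corollary 3.9.** *Consider polynomial regression of total degree $k$ on a region $\mathcal X$, without a prior and with $q$ continuous and positive. Let $\rho$ be the density of the absolutely continuous part of $\mathrm{MA}(V_{\mathcal X})/d!$. As $k\to\infty$, the minimal normalized integrated variance over approximate designs is asymptotic to $k^d(\int\sqrt{q\rho}\,dx)^2$. The minimizers converge to the density proportional to $\sqrt{q\rho}$.*

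*Proof.* The normalized variance function is $\sup_{\deg p\le k}\{2\operatorname{Re}p(x)-\int|p|^2dw\}$. It is nonincreasing in $w$ and satisfies (2.2). The proof of Theorem 3.7 applies, with Theorem 3.1 in place of Theorem 3.6. ∎

## 4 The support of optimal designs

**Theorem 4.1.** *Let Assumption 2.1 hold, in any dimension.*

*(i) Designs with efficiency bounded away from zero have at least $(1-o(1))m_\lambda$ support points.*

*(ii) If $\tau=\infty$, there are designs with efficiency tending to $1$ and at most $(2^d+o(1))m_\lambda$ support points.*

*Proof.* (i) Let $w$ have $s$ atoms $x_i$, and let $P$ project onto the orthogonal complement of the $a_{x_i}$. Then $M^{-1}(w)\succeq P/\lambda$, so $\int\|Pa_x\|_{\mathcal H}^2\,d\mu\le\lambda\phi_\lambda(w)$. Apply (2.3) to $\mu$, with $\lambda k$ in place of $\lambda$:
$$m_{\lambda k}\le s+\phi_\lambda(w)/k=s+O(k^{d-1}).$$
Since $\log k=o(L)$, Theorem 3.6 gives $m_{\lambda k}\sim m_\lambda$.

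(ii) Let $w$ be optimal. By Carathéodory's theorem, there is a design $\tilde w$ with the same moments up to degree $2(1+\varepsilon)k$ and at most $(2^d(1+\varepsilon)^d+o(1))k^d/d!$ atoms. By Lemma 3.3(i), the norms of $f\in\mathcal H_\lambda$ in $L^2(w)$ and $L^2(\tilde w)$ differ by at most $2e^{-k}$. Thus $K_{\tilde w}\le(1+o(1))K_w$. Let $\varepsilon\to0$ slowly, and recall that $m_\lambda\sim k^d/d!$. ∎

On an interval, the optimal design itself attains the lower bound. The proof counts the zeros of an analytic optimality condition. This idea was used to bound support sizes for channel inputs by Dytso et al. (2020), and for mixture estimators by Polyanskiy and Wu (2020). The next lemma makes the count asymptotically exact.

**Lemma 4.2.** *Let $d=1$, let $\mathcal X$ be an interval, and let $\tau>0$. Put $\bar u=1$ if $\tau=\infty$, and $\bar u=1-u$ if $\tau=1$.*

*(i) Fix $\theta\in[0,1/2]$. Uniformly over $f\in\mathcal H_\lambda$ with $\|f\|_{L^2(\mu)}\le e^{-\theta k}$, and locally uniformly on $\Omega$,*
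$$k^{-1}\log|f|\le u-\theta\bar u+o(1).$$

*(ii) For a fixed real $x_0\notin\mathcal X$, we have $K_w(x_0)\ge e^{2k(u(x_0)-o(1))}$, uniformly over designs $w$.*

*Proof.* (i) By Lemmas 3.3(i) and 3.5(i), $f$ is within $e^{-(1-o(1))k}$, on $\mathcal X$, of a polynomial of degree $O(k)$. Nikolskii's inequality gives $\max_{\mathcal X}|f|\le e^{-(\theta-o(1))k}$.

If $\tau=\infty$, apply (3.3) to the polynomial of Lemma 3.3(i), and let $\varepsilon\to0$.

If $\tau=1$, then $|f|\le C_te^k$ on $\Omega_t$ for $t<1$. So $(k^{-1}\log|f|+\theta-o(1))/(1+\theta)$ competes for $u^{(t)}\le u/t$. Let $t\to1$.

(ii) By (2.1), it suffices to find, for each $\varepsilon$, a function $f$ with
$$\max_{\mathcal X}|f|\le1+o(1),\qquad\lambda\|f\|_{\mathcal H}^2=o(1),\qquad|f(x_0)|\ge e^{k((1-5\varepsilon)u(x_0)-o(1))}.$$
For $\tau=\infty$, apply Lemma 3.3(ii) to the Chebyshev polynomial of $\mathcal X$ of degree $\lfloor(1-\varepsilon)k\rfloor$. For $\tau=1$, apply Lemma 3.5(ii) to the extremal polynomials in (3.1) for $(E,Q/J)$ at $x_0$, and use Lemma 3.4(ii). In both cases, take $G=\mathcal X\cup\{x_0\}$. ∎

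**Theorem 4.3.** *Let Assumption 2.1 hold with $d=1$ and $\tau>0$. Let $\mathcal X$ be an interval, let $q$ be continuous and positive, and let $w_\lambda$ be any optimal approximate design. For small $\lambda$ its support is finite, and*
$$\frac1k\sum_{x\in\operatorname{supp}w_\lambda}\delta_x\ \longrightarrow\ \nu_{\mathcal X}\quad\text{weakly}.$$
*In particular, the number of support points is asymptotic to $m_\lambda$.*

*Proof.* **(i) Optimality conditions.** Write $M=M(w_\lambda)$ and $K(z,t)=(M^{-1}a_t)(z)$. This kernel is real and symmetric for real arguments. The function
$$D(z)=\int K(z,t)^2\,d\mu(t)$$
is holomorphic on $\Omega$. The derivative of $\phi_\lambda$ at $w_\lambda$ towards $\delta_x$ is $D^*-D(x)$, where $D^*=\int D\,dw_\lambda$. Hence $D\le D^*$ on $\mathcal X$, with equality on the support. Every support point in the interior of $\mathcal X$ is therefore a multiple zero of $D-D^*$.

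Let $\Theta=\operatorname{trace}[T_\mu M^{-2}]=\int\|M^{-1}a_t\|_{\mathcal H}^2\,d\mu(t)$, so that $\phi_\lambda^*=D^*+\lambda\Theta$. The partial derivative of the criterion in $\lambda$ is $-\Theta$. Joint convexity and optimality give
$$\phi_{\lambda/2}^*\ge\phi_\lambda^*+\lambda\Theta/2 .$$
By Theorem 3.7(ii), $\phi_{\lambda/2}^*\sim\phi_\lambda^*$. Thus $\lambda\Theta=o(k)$ and $D^*\sim I^2k$.

**(ii) Growth of $D$.** For $\|h\|_{L^2(\mu)}\le1$, consider
$$f=(D^*)^{-1/2}\int K(\cdot,t)h(t)\,d\mu(t).$$
It satisfies $|f|\le1$ on $\mathcal X$, and $\|f\|_{\mathcal H}^2\le\Theta/D^*\le1/\lambda$ for small $\lambda$. Apply Lemma 4.2(i) with $\theta=0$, and take the supremum over $h$. We obtain $|D|\le D^*e^{2k(u+o(1))}$, locally uniformly on $\Omega$. So the subharmonic functions
$$v_\lambda=\frac1{2k}\log|D-D^*|$$
satisfy $v_\lambda\le u+o(1)$, locally uniformly.

**(iii) Equality at one point.** Fix a real $x_0\notin\mathcal X$. The function $u$ is harmonic and nonconstant on the connected set $\Omega\setminus\mathcal X$. Hence $u(x_0)>0$ and $\bar u(x_0)>0$.

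The function $f_0=K(\cdot,x_0)/K(x_0,x_0)^{1/2}$ belongs to $\mathcal H_\lambda$. By Lemma 4.2(ii), $f_0(x_0)\ge e^{k(u(x_0)-o(1))}$. Lemma 4.2(i), with arbitrarily small $\theta>0$, then forces $\|f_0\|_{L^2(\mu)}\ge e^{-o(k)}$. Therefore
$$D(x_0)=K(x_0,x_0)\|f_0\|_{L^2(\mu)}^2\ge e^{2k(u(x_0)-o(1))}.$$
It follows that $v_\lambda(x_0)\to u(x_0)$. In particular $D\not\equiv D^*$, so the support is finite.

**(iv) Counting zeros.** We use the compactness theorem for subharmonic functions (Hörmander, 1983, Theorem 4.1.9). Every sequence of the $v_\lambda$ with $\lambda\to0$ has a subsequence converging in $L^1_{\rm loc}(\Omega)$ to a subharmonic $v$, with $v\ge\limsup v_\lambda$ pointwise. Here $v\le u$ and $v(x_0)=u(x_0)$. By the maximum principle, $v=u$ on $\Omega\setminus\mathcal X$.

Thus $v_\lambda\to u$ in $L^1_{\rm loc}$. Taking Laplacians shows that the zero-counting measure of $D-D^*$, divided by $2k$, converges to $\nu_{\mathcal X}$. All support points except at most two are multiple zeros. Every limit point of $k^{-1}\sum\delta_x$ is therefore bounded above by $\nu_{\mathcal X}$. By Theorem 4.1(i), it has the same total mass, so it equals $\nu_{\mathcal X}$. ∎

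## 5 Examples

In this section $\mu$ is uniform and $\lambda=\sigma^2/n$.

### 5.1 The squared-exponential kernel

For any fixed correlation lengths, $\psi$ is quadratic and $\tau=\infty$. Hence $k\sim\log n/\log\log n$. The limit design depends only on the shape of the region. The classical equilibrium measures (Bedford and Taylor, 1986; Baran, 1995) give the following densities, up to normalization.

| Region | $\rho$ | Limit of the optimal designs |
|---|---|---|
| Cube $[0,1]^d$ | $\prod_i[x_i(1-x_i)]^{-1/2}$ | $\prod_i[x_i(1-x_i)]^{-1/4}$ |
| Unit ball | $(1-\lvert x\rvert^2)^{-1/2}$ | $(1-\lvert x\rvert^2)^{-1/4}$ |
| Simplex, barycentric coordinates | $\prod_{i=0}^dx_i^{-1/2}$ | $\prod_{i=0}^dx_i^{-1/4}$ |

On the cube, Theorem 3.7 reads
$$\min\mathrm{IMSE}\sim\frac{\sigma^2}{d!\,n}\Big(\frac{c_0\log n}{\log\log n}\Big)^d,\qquad c_0=\frac{4\,\Gamma(3/4)^4}{\pi^2}=0.9138\ldots$$
The limiting efficiency of an asymptotically uniform sequence is at most $c_0^d$. This is about $0.64$ for $d=5$ and $0.41$ for $d=10$.

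On $[0,1]$, an optimal approximate design has $(1+o(1))\log n/\log\log n$ support points. The points follow the arcsine law, while the observations allocated to them follow the Beta$(3/4,3/4)$ law.

### 5.2 Rational quadratic kernels

The kernel $(1+|x-x'|^2/\ell^2)^{-\beta}$, with $\beta>0$, has $\tau=1$ and $\|\xi\|=\ell|\xi|/2$. The minimal IMSE is thus asymptotic to $\sigma^2I^2(\frac12\log n)^d/n$. The limit design now depends on $\ell$, but not on $\beta$.

For $\mathcal X=[-1,1]$, the domain $\Omega$ is the strip $|y|<\ell/2$. The function
$$\operatorname{Re}\int_1^z\big(\cosh(2\pi\zeta/\ell)-\cosh(2\pi/\ell)\big)^{-1/2}d\zeta$$
is bounded and harmonic on $\Omega\setminus\mathcal X$. It vanishes on $\mathcal X$ and is constant on $\partial\Omega$, so it is a multiple of $u$. The limit design therefore has density proportional to
$$\big(\cosh(2\pi/\ell)-\cosh(2\pi x/\ell)\big)^{-1/4}.$$
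After normalization, this tends to the uniform density as $\ell\to0$, and to the squared-exponential limit as $\ell\to\infty$.

## 6 Conclusion

For the stationary fields of Assumption 2.1 observed with noise, we have determined the minimal IMSE to first order and the limit of the optimal designs, in every dimension. With uniform integration, analyticity is exactly the point at which asymptotically uniform designs cease to be asymptotically optimal. For analytic fields on an interval, optimal approximate designs are asymptotically as sparse as any efficient design can be.

The results are first-order limits in the slowly growing parameter $k$, and they give no bounds for a fixed $n$. They do not cover noise-free interpolation or Matérn fields. The support size of exactly optimal designs in dimension $d\ge2$ remains open.
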